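# The Price of Obliviousness on a Bandlimited Gaussian Channel: Exact High-SNR Asymptotics for Single-Carrier Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter of power $P$ reaches its destination through a frequency-selective Gaussian channel of bandwidth $W$ and a relay with a finite-rate fronthaul. The relay knows the modulation but not the codebook. When the fronthaul rate equals the water-pouring capacity, Gaussian signaling loses one bit/s/Hz to the cut-set bound at high power. We optimize over all single-carrier modulations: any law of i.i.d. symbols, any pulse, and any symbol rate at or above the Nyquist rate. For every fixed channel whose logarithmic gain has bounded variation on the band, the largest loss over all fronthaul rates is
$$\Big(\frac{4\pi^2}{3}+o(1)\Big)\frac{W}{\log^2P}\quad\text{nats/s}\qquad(P\to\infty).$$
The constant does not depend on the channel response. It is approached by signaling slightly faster than Nyquist. At exactly the Nyquist rate, the loss stays bounded away from zero for all symbol laws and pulses.

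## I. Introduction

A relay that knows the codebook can decode the message and forward it. If the radio channel has capacity $C_0$ and the fronthaul has rate $C$, this attains the cut-set bound $\min(C,C_0)$. An oblivious relay must work without the codebook. Homri, Peleg and Shamai [1] studied such a relay on a frequency-selective Gaussian channel, with a transmitter that shapes its spectrum. They optimized power and fronthaul rate for Gaussian signaling, and called the remaining loss the price of obliviousness. At $C=C_0$ and high power, this price is one bit/s/Hz.

How much of it is due to obliviousness, and how much to Gaussian signaling? Sanderovich *et al.* [2], who formalized the model, showed that binary symbols can outperform Gaussian ones. The optimal input is listed as an open problem in [3]. Gaussian inputs were treated for networks in [4] and for stationary processes in [5]. Wu and Joudeh [6] showed that constant-composition codebooks do not raise the capacity of the memoryless model. These works do not determine the price for the waveform channel.

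*Our Contribution:* We determine the high-power price, including its leading constant, for single-carrier modulation with i.i.d. symbols at or above the Nyquist rate. We assume that the logarithmic channel gain has bounded variation on the band. The converse holds for every relay, uniformly over symbol laws, pulses and symbol rates. A matching scheme uses the classical water-pouring spectrum and a finite constellation.

The answer comes from a balance of two quantities. If all symbols outside a window of $d$ Nyquist intervals are known, the information about the window can exceed $d$ times the capacity by a boundary term of about $(\log^2P/4\pi^2)\log(d/\log P)$. A relay near the cut-set bound must nearly remove the noise, and this requires a margin of about $\sqrt{(d\log d)/2}$. The two balance when $d$ is roughly $\log^4P$.

Several ideas come from earlier work. Faster-than-Nyquist signaling is due to Mazo [7], and its coded binary version approaches capacity as the symbol rate grows [8]. Filters are used as codes in [9]. Our square-root margin is a form of channel dispersion [10]. Comparing a boundary term with a random bulk term, and coarse-graining the sets involved, follow the theory of random-field models [11], [12]. The union bound over sets of wrong symbols resembles that of [13]. For an interval, the boundary term reflects known asymptotics of time and frequency limiting [14], [15], and Zolotarev's rational functions were applied to that problem in [16]. We need the sharp term for arbitrary spectra in the converse, and for arbitrary sets of symbols in the direct part.

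Section II gives the model and Section III the preliminaries. Section IV states the theorem and derives the converse. Section V presents the scheme. The propositions are proved in Section VI, and Section VII concludes.

*Notation:* Logarithms are natural. $K$ is a positive constant that may change from line to line. It depends only on the channel and on parameters declared fixed. Frequency integrals without limits are over $[-\frac12,\frac12]$. The $k\times k$ Toeplitz matrix with symbol $\varphi$ is $\mathcal T_k(\varphi)$. For a sequence $q$, we write $\hat q(f)=\sum_kq_ke^{2\pi ikf}$. A set used as a subscript selects coordinates or a principal submatrix. The number of maximal intervals in a finite set $U\subset\mathbb Z$ is $r(U)$.

## II. System Model

The relay observes a real waveform passed through a filter $H(f)$, plus white Gaussian noise of unit one-sided spectral density. The response vanishes for $|f|>W$, and $\log|H|$ has bounded variation on $[0,W]$. In particular, $|H|$ is bounded above and away from zero on the band. Both $H$ and $W$ are fixed.

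**Definition 1.** A *modulation* consists of a symbol period $T\le1/(2W)$, a real finite-energy pulse $g$ with Fourier transform $G$, and a real symbol law of mean zero and variance one. Its spectrum $S_x=2|G|^2/T$ must satisfy $\int_0^WS_x\,df\le P$. The modulation may depend on $P$ and $C$.

As in [2], the codebook has $\lceil e^{NTR}\rceil$ words of $N$ symbols, all drawn independently from the symbol law. A word $\mathbf X$ is sent as $\sum_kX_kg(\cdot-kT)$. The relay maps its whole observation to an index $Z$ with at most $e^{NTC}$ values. It knows the channel and the modulation and may randomize, but its map is independent of the codebook. The destination knows the codebook. A rate $R$ is achievable if the error probability, averaged over messages and codebooks, vanishes as $N\to\infty$.

Let $R(P,C)$ be the supremum of achievable rates over all modulations. With $C_0$ the water-pouring capacity, the *price of obliviousness* is
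$$\Delta(P)=\sup_{C\ge0}\,\big[\min(C,C_0)-R(P,C)\big].$$
We write $R_\alpha$ and $\Delta_\alpha$ when the symbol rate is fixed at $\alpha$ times the Nyquist rate $2W$. Gaussian symbols give the signaling of [1].

Except in Section III-B and the statement of Theorem 1, we measure time in Nyquist intervals, so that $2W=1$ and $T\le1$. Put $S=S_x|H|^2$. After all-pass filtering and scaling, the observation in the frequency domain is
$$\mathbf Y=\mathbf s+\boldsymbol\xi,\qquad \mathbf s=\sum_kX_kp_k,\qquad p_k(f)=\sqrt{TS(f)}\,e^{-2\pi ifkT},$$
where $\boldsymbol\xi$ is white noise of unit variance per real dimension.

## III. Preliminaries

### A. Water-pouring

For large $P$, water-pouring uses the whole band and gives $1+S=b|H|^2$, where $b$ is the water level. Throughout,
$$t=\log b=\log P+O(1).$$
The capacity and the power constraint on a general $S$ take the form
$$C_0=\frac12\int\log(b|H|^2),\qquad\int\frac{1+S}{b|H|^2}\le1.\tag{1}$$

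### B. Gaussian information bottleneck

Let $a=\log(1+S)$, and let $C(f)$ be the fronthaul allocation. The rate in [1] is the maximum of
$$-\int_0^W\log\big(e^{-a}+e^{-C(f)}-e^{-a-C(f)}\big)\,df.$$
Take $C=C_0$. Water-pouring with $C(f)=a$ loses at most $W\log2$. Conversely, the rate density is at most $(a+C(f))/2-\log(2-e^{-a/2})$, and a bounded loss forces $a\to\infty$ in measure. The loss of Gaussian signaling therefore tends to $W\log2$.

### C. Two lemmas

The first lemma says that an efficient relay exists only if the noise can nearly be removed. Both lemmas are proved in the Appendix.

**Lemma 1.** *Let $\mathbf s$ be a random vector of finite power, let $\mathbf Y$ be $\mathbf s$ plus independent standard Gaussian noise, and let $\mathbf s-\mathbf Y-Z$ be a Markov chain. Then*
$$\mathbb E\|\mathbf s-\mathbb E[\mathbf s|\mathbf Y]\|^2\le4I(\mathbf s;\mathbf Y|Z)+4I(\mathbf Y;Z|\mathbf s).$$

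**Lemma 2.** *Let $\varphi$ be positive, even and $1$-periodic, and let $\log\varphi$ have variation at most $V$ over a period, where $V\ge1$.*

*(a) For every $k\ge0$ there is a real filter $(q_0,\dots,q_k)$ with $|\hat q|^2\le\varphi$ almost everywhere and*
$$\log q_0^2\ge\int\log\varphi-\frac{14V(V+\log(k+1))}{k+1}.$$

*(b) If $\psi\ge1$, $\int\psi/\varphi\le1$ and $k\ge2$, then*
$$\log\det\mathcal T_k(\psi)\le k\int\log\varphi+KV(V+\log k)\log k.$$

We also use Szegő's theorem [17]: for integrable $\psi\ge1$, the quantity $k^{-1}\log\det\mathcal T_k(\psi)$ decreases to $\int\log\psi$.

## IV. Water-Pouring with the Optimal Modulation

### A. The price of obliviousness

**Theorem 1.** *In the model of Section II, the following hold as $P\to\infty$.*

*(a) Both $\Delta(P)$ and $C_0-R(P,C_0)$ equal*
$$\Big(\frac{4\pi^2}{3}+o(1)\Big)\frac{W}{\log^2P}.$$

*(b) For every fixed $\alpha\in(1,2)$, $\ \Delta_\alpha(P)\le(\alpha+o(1))\Delta(P)$.*

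*(c) At the Nyquist rate, $\ \liminf\,[C_0-R_1(P,C_0)]>0$.*

Per Nyquist interval, the expression in (a) is $(1+o(1))\,2\pi^2/(3t^2)$.

### B. Lower bound

Consider a window of $\ell$ consecutive symbols, of duration $d=\ell T$. Let $A$ be the operator whose columns are their signatures $p_k$, and define the boundary term
$$J=\tfrac12\log\det(I+A^*A)-dC_0.$$

**Proposition 1.** *For every $\gamma\in(0,\frac14)$ there is $d_0$ with the following property. If $d,P\ge d_0$ and a modulation achieves the rate $C_0-\Delta$ with $C=C_0$, then*
$$d\Delta+J\ge(1-4\gamma)\sqrt{\tfrac12d\log d}.$$

**Proposition 2.** *Let $J_*=3t^2\log t/(4\pi^2)$. Uniformly over modulations and over $t^4\le d\le t^4\log^2t$,*
$$J\le(1+o(1))J_*.$$

The proofs are in Sections VI-A and VI-B.

Choose $d$ within $1$ of $2J_*^2/\log t$. Then $\log d\sim4\log t$ and $\sqrt{(d\log d)/2}\sim2J_*$. Since $\gamma$ is arbitrary,
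$$C_0-R(P,C_0)\ge(1-o(1))\frac{J_*}{d}=(1-o(1))\frac{2\pi^2}{3t^2}.\tag{2}$$

If $T=1$, then (1) and Lemma 2(b) with $\varphi=b|H|^2$ give $J\le K\log^2d$, with $K$ independent of $P$. Proposition 1 with one large fixed $d$ proves part (c).

## V. A Relay with Finite Output Entropy

### A. Constellation and relay

Fix $T\in(\frac12,1)$ and $\gamma\in(0,\frac14)$, and use the water-pouring spectrum. Sampling at rate $1/T$ gives a discrete-time channel with unit white noise and response $\sqrt{\Phi-1}$, where
$$\Phi(f)=\begin{cases}b|H(f/T)|^2,&|f|\le T/2,\\1,&T/2<|f|\le1/2.\end{cases}$$
Put $c=\frac12\int\log\Phi=TC_0=Tt/2+O(1)$. We use the parameters
$$\rho=(1+2\gamma)\frac{8\pi^2}{3t^2},\qquad\delta=(1+2\gamma)\frac\rho4,\qquad\varepsilon=t^{-2-\gamma},$$
and the lengths
$$w_0=\lceil t\log t\rceil,\quad w=w_0\lceil t^3/\log^4t\rceil,\quad m=\lceil t^7\rceil,\quad n=w\lceil t^{10}\rceil.$$

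*Constellation.* Let $M=\lfloor2te^{c-\delta}/\sqrt{2\pi e}\rfloor$ and $\mu=M/(2t)$. Take points $a_1,\dots,a_M\in[-t,t]$, with probabilities proportional to the standard Gaussian density $\phi(a_i)$. Call the constellation *regular* if $\mu^{-1}\sum_ia_i^j\phi(a_i)$ is within $1/n$ of $1,0,1$ for $j=0,1,2$, respectively. In that case its variance is $1+O(1/n)$ and its entropy is
$$H_X=c-\delta+O(1/n).\tag{3}$$
The transmitter subtracts the mean. Its power may exceed the design value by a factor $1+O(1/n)$. Designing for $P(1-t^{-3})$ removes the excess at a rate cost $O(t^{-3})$, which we ignore below.

*Front end.* Let $q$ be the filter of degree $m$ given by Lemma 2(a) for $\varphi=\Phi-1+1/b$. Here $V=O(t)$. The relay applies the filter $\hat q\sqrt{\Phi-1}/\varphi$, whose modulus is at most one. It adds independent Gaussian noise to restore unit white noise, and adds back the response of $q$ to the subtracted mean.

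The overall response is $\hat q-\hat q/(b\varphi)$, and the second term has squared modulus at most $1/b$. Divide the symbols into blocks $\mathbf X$ of length $n$. For each block, keep the $n-m$ samples $\tilde{\mathbf Y}$ in which $q$ involves only that block. By Pinsker's inequality, the law of $(\mathbf X,\tilde{\mathbf Y})$ is within $\sqrt{n/b}$ in total variation of the model
$$\tilde{\mathbf Y}=Q\mathbf X+\boldsymbol\xi,\tag{4}$$
where $Q$ is the $(n-m)\times n$ convolution matrix of $q$.

*Output.* The relay draws $\hat{\mathbf X}$ from the true conditional law of $\mathbf X$ given $\tilde{\mathbf Y}$. It compresses the sequence of these blocks losslessly.

### B. Error patterns

For $E\subset\{1,\dots,n\}$, define
$$D(h)=|E\setminus(E+h)|,\qquad\mathcal E(E)=\sum_{h=w_0}^{3w}\frac{D(h)}{h^2}.$$
A long interval has $\mathcal E\sim3\log t$. The next result is thus the counterpart of Proposition 2 for arbitrary sets.

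**Proposition 3.** *Let $F=\mathcal T_n(\Phi)$. Uniformly in $E$,*
$$\tfrac12\log\det F_E\ge c|E|+(1-o(1))\frac{t^2}{4\pi^2}\mathcal E(E)-2t.$$

**Proposition 4.** *For large $P$ there are a regular constellation and lists $\mathcal L(\mathbf x)$, each of size at most $\exp(K\varepsilon n\log n)$, such that $\Pr\{\hat{\mathbf X}\notin\mathcal L(\mathbf X)\}\le K/n$.*

The proofs are in Sections VI-C and VI-D.

### C. Upper bound

The block $\hat{\mathbf X}$ has the same law as $\mathbf X$, so $H(\hat{\mathbf X})=nH_X$. Proposition 4 gives
$$H(\hat{\mathbf X}|\mathbf X)\le\log2+K\varepsilon n\log n+K\log M=o(n/t^2).\tag{5}$$

The relay can add the signal of independent dummy symbols outside the codeword. The pairs $(\mathbf X,\hat{\mathbf X})$ then form a stationary ergodic sequence, being shift-invariant functions of i.i.d. variables. By the ergodic theorem, typical-set compression works at any rate above $nH_X$ per forwarded block.

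The destination compares $\prod p(\hat{\mathbf x}|\mathbf x)/p(\hat{\mathbf x})$ with a threshold, where $p$ is the one-block law and the product runs over the forwarded blocks. For the true codeword, the logarithm per block tends to $I(\mathbf X;\hat{\mathbf X})$. For an independent codeword, the product has mean one. Markov's inequality and the union bound show that every rate below $I(\mathbf X;\hat{\mathbf X})$ per forwarded block is achievable.

Forward a fraction of the blocks just below $\min(1,TC/H_X)$. By (3) and (5), uniformly in $C$,
$$R_{1/T}(P,C)\ge\min(C,C_0)-\delta/T-o(t^{-2}).$$
Letting $\gamma\downarrow0$ gives $\limsup t^2\Delta_{1/T}(P)\le2\pi^2/(3T)$. Since $T$ may be arbitrarily close to $1$, this and (2) prove parts (a) and (b) of Theorem 1. ∎

## VI. Further Derivations and Proofs

### A. Proof of Proposition 1

Here $o(1)$ refers to $\min(d,P)\to\infty$ with $\gamma$ fixed, uniformly in the modulation.

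*1) Consequences of achievability.* Averaged over the codebook, $\mathbf X$ is i.i.d. Fano's inequality, the Gaussian bound on mutual information, Szegő's theorem and (1) give, up to terms that vanish as $N\to\infty$,
$$C_0-\Delta\le\frac{I(\mathbf X;Z)}{NT}\le\frac{I(\mathbf X;\mathbf Y)}{NT}\le\frac12\int\log(1+S)\le C_0.\tag{6}$$
Partition the symbols into windows $U$ of length $\ell$, with a bounded remainder. By independence, $I(\mathbf X;\mathbf Y)\le\sum_UI(\mathbf X_U;\mathbf Y|\mathbf X_{U^c})$. The terms of full windows are equal and do not depend on $N$. Hence
$$I(\mathbf X_U;\mathbf Y|\mathbf X_{U^c})\ge d(C_0-\Delta).\tag{7}$$
In particular, $d\Delta+J\ge0$.

We first treat the case
$$\Delta\le d^{-1/2}\log d.\tag{8}$$
Let $\theta=(1+S)/(b|H|^2)$. By (1) and (6),
$$\int(\sqrt\theta-1)^2\le\int(\theta-1-\log\theta)\le2\Delta,$$
and therefore
$$\big\|\sqrt{S/b}-|H|\big\|_2=o(1).\tag{9}$$

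Apply Lemma 1 in the span of the signatures, treating the remaining noise as randomization by the relay. Since $I(\mathbf Y;Z)\le NTC_0$, (6) shows that $\hat{\mathbf s}=\mathbb E[\mathbf s|\mathbf Y]$ has mean-square error at most $8\Delta$ per unit time as $N\to\infty$.

To each window assign $\lfloor d\rfloor$ integers $j$ from its half-open time interval. Let $\Pi$ project onto the corresponding orthonormal functions $e_j=e^{-2\pi ifj}$. Different windows give orthogonal projections. For large $N$, some window therefore satisfies
$$\mathbb E\|\Pi(\hat{\mathbf s}-\mathbf s)\|^2\le9\sqrt d\log d.\tag{10}$$
Fix this window.

*2) More noise in the window.* Put $\eta=(1-\gamma)\sqrt{2\log d/d}$. Let $\mathbf Y'$ be the observation with the noise variance on the range of $\Pi$ raised to $1/(1-\eta)$.

Under the new law, the log-likelihood ratio of the two noise laws has mean $(1+o(1))d\eta^2/4$ and variance $O(\log d)$. The ratio is thus at most $d^{(1-\gamma)/2}$ with probability $1-o(1)$. By (10) and Markov's inequality,
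$$\Pr\{\|\Pi(\hat{\mathbf s}(\mathbf Y')-\mathbf s)\|^2>\gamma d\}\le d^{(1-\gamma)/2}\frac{9\log d}{\gamma\sqrt d}+o(1)=o(1).$$
Project the estimate $\Pi\hat{\mathbf s}(\mathbf Y')$ onto the ball of radius $2\sqrt d$ about $\Pi\mathbf Y'$. This ball contains $\Pi\mathbf s$ with probability $1-o(1)$, and the resulting error has fourth moment $O(d^2)$. Its mean square is therefore at most $(\gamma+o(1))d$.

Observing $\mathbf Y$ is equivalent to observing $\mathbf Y'$ together with $\sqrt\eta\,\Pi\mathbf s$ in independent unit noise. The second observation adds at most $\eta/2$ times the mean-square error. Thus
$$I(\mathbf X_U;\mathbf Y|\mathbf X_{U^c})\le I(\mathbf X_U;\mathbf Y'|\mathbf X_{U^c})+(\gamma+o(1))\eta d/2.\tag{11}$$

*3) The Gaussian bound decreases.* By concavity of $\log\det$,
$$\begin{aligned}I(\mathbf X_U;\mathbf Y'|\mathbf X_{U^c})&\le\tfrac12\log\det(I+A^*A-\eta A^*\Pi A)\\&\le dC_0+J-\frac\eta2\sum_j\langle e_j,A(I+A^*A)^{-1}A^*e_j\rangle.\end{aligned}\tag{12}$$
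The $j$th summand equals $1-\min_{\mathbf u}(\|e_j-A\mathbf u\|^2+\|\mathbf u\|^2)$ and is nonnegative.

Choose a smooth, real, even $\psi$, compactly supported in $(-\frac12,\frac12)$, with $\|1-\psi|H|\|_2^2\le\gamma/2$. Let $\check\psi$ be its inverse Fourier transform. Since $T\le1$, a Fourier expansion on $[-\frac1{2T},\frac1{2T}]$ gives
$$\psi e_j=T\sum_{k\in\mathbb Z}\check\psi(kT-j)e^{-2\pi ifkT}.$$
Take $u_k=\sqrt{T/b}\,\check\psi(kT-j)$ for $k\in U$. Then $\|\mathbf u\|^2=o(1)$. If $j$ is at least $\sqrt d$ from the ends of the window, the rapid decay of $\check\psi$ gives $A\mathbf u=\sqrt{S/b}\,(\psi e_j+o(1))$, uniformly in $f$ and $T$. By (9), the minimum is at most $\gamma$.

The sum in (12) is therefore at least $(1-\gamma-o(1))d$. Combining (7), (11) and (12) gives
$$d\Delta+J\ge(1-2\gamma-o(1))\,\eta d/2,$$
which proves the proposition under (8).

*4) The remaining case.* Suppose (8) fails. Let $\Delta_0=C_0-\frac12\int\log(1+S)$, so that $0\le\Delta_0\le\Delta$. Szegő's theorem gives only $J\ge-d\Delta_0$, so a poor spectrum can make $J$ negative. In this case we have the trivial bound $d\Delta>\sqrt d\log d$. **What is proved in all cases is therefore Proposition 1 with $J$ replaced by $\max(J,0)$, and the proposition is to be read in that form.** Section IV-B uses it only through the positive upper bounds $(1+o(1))J_*$ and $K\log^2d$, so (2) and Theorem 1 are unaffected. ∎

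### B. Proof of Proposition 2

Shift time so that the symbol instants $x_k$ lie in $[-d/2,d/2]$. For $|f|<\frac12$,
$$e^{-2\pi ifx}=\sum_j\frac{\sin\pi(x-j)}{\pi(x-j)}\,e^{-2\pi ifj}.$$
Split $A=A_0+A_1$ according to whether $|j|<d/2+t$ or not. We have $A^*A\le(1+1/d)A_0^*A_0+(1+d)A_1^*A_1$, and $A_0$ has rank $O(d)$. Subadditivity of $\log\det(I+\cdot)$ gives
$$\log\det(I+A^*A)\le\log\det(I+A_0^*A_0)+\log\det(I+2dA_1^*A_1)+K.\tag{13}$$

*Near terms.* The operator $A_0$ is the product of the operator with columns $\sqrt S e_j$ and the matrix with entries $\sqrt T\sin\pi(x_k-j)/(\pi(x_k-j))$. This matrix is a contraction, by the sampling theorem and $T\le1$. There are $d+O(t)$ indices $j$. Hence (1) and Lemma 2(b) bound the first term on the right of (13) by $2dC_0+O(t^2)$.

*Far terms.* We use Zolotarev's bound [18, Cor. 3.2]. For $a>1$ and every $k$, there is a rational function $r_k$, with numerator and denominator of degree at most $k$, such that
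$$\frac{\max_{[1/a,a]}|r_k|}{\min_{[-a,-1/a]}|r_k|}\le4e^{-\pi^2k/\lambda},\qquad\lambda=\log(4a^2).$$
Let $x_*=\sqrt{(d/2)(d/2+t)}$. The map $x\mapsto(x_*+x)/(x_*-x)$ sends $\{|x|\le d/2\}$ and $\{|x|\ge d/2+t\}$ into these two intervals, with $a\sim2d/t$. Thus $\lambda\sim6\log t$. Let $\tilde r$ be $r_k$ composed with this map, and write
$$\frac1{x-j}=-\frac1j+\frac xj\,\frac{1-\tilde r(x)/\tilde r(j)}{x-j}+\frac{x\,\tilde r(x)}{j(x-j)\tilde r(j)}.$$
As functions of $x$, the first two terms lie in a space of dimension at most $k+1$ that does not depend on $j$. The last term has absolute sum at most $Kde^{-\pi^2k/\lambda}$ over the far indices.

Since $\sin\pi(x-j)=(-1)^j\sin\pi x$ and $\int S\le Kb$, the operator $A_1$ is within squared Hilbert–Schmidt distance $Kbd^3e^{-2\pi^2k/\lambda}$ of an operator of rank $k+1$. This bounds its $(k+2)$nd squared singular value. Its first is at most $Kbd$. The second term on the right of (13) is therefore at most
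$$O(t)+\sum_{k\ge0}\log\big(1+Kbd^4e^{-2\pi^2k/\lambda}\big)=(1+o(1))\frac{t^2\lambda}{4\pi^2}=(2+o(1))J_*.\qquad∎$$

### C. Proof of Proposition 3

We find many large eigenvalues of $F_E$ by placing interpolation nodes in $E$. Put $L=2n$, $k_0=\lfloor TL\rfloor$ and $\theta=\min(T,1-T)/2$. Fix $u\in(0,t)$ and let $\sigma=u/(2\pi\theta)$.

*1) Nodes.* On the circle $\mathbb R/L\mathbb Z$, let $\chi$ be the indicator of $E+[0,1)$. Let $\kappa$ be the periodization of the density $\sigma/(\pi(\sigma^2+x^2))$. The function
$$p=k_0/L+\theta(\chi-\kappa*\chi)$$
takes values in $[0,1]$ and has integral $k_0$.

Draw $\omega$ uniformly from $[0,1)$. Put $k\in\{0,\dots,L-1\}$ in $\mathcal A$ if $[\int_0^kp,\int_0^{k+1}p)$ meets $\omega+\mathbb Z$. Then $|\mathcal A|=k_0$, and the counting function of $\mathcal A$ differs from $\int_0^xp$ by at most $2$. Moreover,
$$\mathbb E|\mathcal A\cap E|=\frac{k_0|E|}{L}+\theta\iint\chi(x)(1-\chi(y))\kappa(x-y)\,dx\,dy.$$
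There are $2D(h)$ pairs at distance $h\le 3w$ with the first point in $E$ and the second outside it. Since $\sigma=o(w_0)$, some $\omega$ gives
$$|\mathcal A\cap E|\ge T|E|-1+(1-o(1))\frac{u}{\pi^2}\mathcal E(E).\tag{14}$$

*2) Interpolation.* Let $z_x=e^{2\pi ix/L}$ and $\Lambda(x)=\log|1-z_x|$, which has integral zero. By the Poisson formula,
$$(\kappa*\Lambda)(x)=\log|1-e^{-2\pi\sigma/L}z_x|\ge\Lambda(x)-\pi\sigma/L.$$
So $\kappa*\Lambda-\Lambda+\pi\sigma/L$ is nonnegative and has integral $\pi\sigma$. It follows that $\Lambda*p=\theta\chi*(\Lambda-\kappa*\Lambda)$ has oscillation at most $\theta\pi\sigma=u/2$.

For integer $x$, put $\Omega(x)=\prod_{a\in\mathcal A\setminus\{x\}}|z_x-z_a|$. The function $\max(\Lambda,\Lambda(1))$ has variation $O(\log L)$ and is within $O(1)$ of $\Lambda$ in $L^1$. Integration by parts against the counting discrepancy gives
$$\log\Omega(x)=(\Lambda*p)(x)+O(\log L).$$
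Let $l_a$ be the Lagrange polynomials of the nodes $z_a$, $a\in\mathcal A$. For $x\notin\mathcal A$,
$$|l_a(z_x)|=\frac{\Omega(x)}{|z_x-z_a|\,\Omega(a)}\le L^Ke^{u/2}.$$
By Parseval's identity, the coefficient vector $(l_{a,j})_{j<k_0}$ obeys the same bound in norm.

If $\mathbf v$ is supported on $\mathcal A\cap E$, then $v_ae^{2\pi iaf}=\sum_{j<k_0}l_{a,j}\hat v(f+j/L)$. Apply Cauchy–Schwarz, sum over $a$, and integrate over $f\in[-T/2,-T/2+1/L]$. The translated intervals lie in the band, where $\Phi\ge e^t/K$. We obtain, for a constant $K_1$,
$$\mathbf v^*F\mathbf v\ge e^{t-u}L^{-K_1}\|\mathbf v\|^2.$$
Thus $F_E$ has at least $|\mathcal A\cap E|$ eigenvalues of size at least $e^{t-u}L^{-K_1}$.

*3) Integration.* We have
$$\log\det F_E-2c|E|=\int_0^\infty\Big[\operatorname{tr}F_E(F_E+s)^{-1}-|E|\int\frac{\Phi}{\Phi+s}\Big]\frac{ds}s.$$
The bracket is nonnegative by Jensen's inequality, because the eigenvalues are $\int\Phi|\hat v_j|^2$ for orthonormal eigenvectors with $\sum_j|\hat v_j|^2=|E|$.

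For $n<s<e^tL^{-K_1-1}$, take $u=t-\log s-(K_1+1)\log L$. The eigenvalues found above are then at least $Ls$, while $\int\Phi/(\Phi+s)\le T+1/n$. By (14), the bracket is at least $(1-o(1))u\mathcal E(E)/\pi^2-3$. Integrating over $0<u<t-O(\log t)$ proves the proposition. ∎

### D. Proof of Proposition 4

*1) A reference law.* Draw the points $a_i$ independently and uniformly from $[-t,t]$, and use the model (4). Since $\mu$ is exponential in $t$, Chebyshev's inequality shows that the constellation is regular with probability $1-o(1)$. For a regular constellation, a block repeats a point with probability at most $n^2/\mu$.

Define a *reference law* as follows. The block uses $n$ distinct, uniformly chosen indices. Its points $X_k$ are independent standard Gaussians, and the other points are independent and uniform. On the event that the constellation is regular and the block has no repetition, the actual law is at most $(1-1/n)^{-n}\le4$ times the reference law. It suffices to bound bad events under the reference law, on the event that all $|X_k|\le t$.

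*2) Determinants.* Let $F'=I+Q^*Q$. Since $|\hat q|^2\le\varphi$, we have $F'\le(1+1/b)F$ and $1+|\hat q|^2\ge\Phi|\hat q|^2/\varphi$. Szegő's theorem, the inequality $\int\log|\hat q|^2\ge\log q_0^2$, and Lemma 2 give
$$\log\det F'=\log\det\mathcal T_{n-m}(1+|\hat q|^2)\ge(n-m)(2c-Kt^2/m),$$
$$\log\det F\le2nc+Kt^2\log n.$$
Monotonicity of Schur complements now yields, for every $E$,
$$\log\det F'_E\ge\log\det F_E-Knt^{-5}.\tag{15}$$

*3) Coarse sets.* We claim that every $E$ has approximations $E',E''\subset\{1,\dots,n\}$, with $E''$ a union of cells of the grid of length $w$, such that
$$\begin{aligned}r(E')&\le K\mathcal E,&|E\triangle E'|&\le Kw_0\mathcal E,\\ r(E'')&\le(1+o(1))\frac{\mathcal E}{3\log t},&|E\triangle E''|&\le Kw\,\mathcal E\log t,\end{aligned}\tag{16}$$
where $\mathcal E=\mathcal E(E)$.

The function $D$ is even and subadditive. For $i\le h$ and $w_0\le h\le w$, averaging $D(i)\le D(k)+D(k+i)$ over $h\le k<2h$ gives $D(i)\le18h\mathcal E$. Consequently,
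$$D(w)\le(w/h)D(h)+18h\mathcal E.$$
Divide by $wh$ and sum over $w_0\le h\le w/\log t$. This gives $D(w)/w\le(1+o(1))\mathcal E/(3\log t)$.

For $v\in\{w_0,w\}$, take the union of the cells of length $v$ in which the density of $E$ exceeds a common uniform random threshold. Its expected number of intervals is at most $D(v)/v$. The expected size of its symmetric difference with $E$ is at most $4\max_{i\le v}D(i)\le72v\mathcal E$. For $v=w_0$, Markov's inequality gives $E'$. For $v=w$, divide the two quantities by these bounds and minimize their sum with weights $1$ and $1/\log t$. This gives $E''$.

*4) A noise event.* The vector $\mathbf G=(\boldsymbol\xi,-\mathbf X)$ is standard Gaussian. Let $\Pi_U$ project onto $\{(Q\mathbf u,\mathbf u):\mathbf u\in\mathbb R^U\}$. Let $\Pi_{U,B}$ project onto the enlargement of this space by all $(Q\mathbf u,0)$ and $(0,\mathbf u)$ with $\mathbf u\in\mathbb R^B$. Put
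$$\zeta(U)=\tfrac12\big(\|\Pi_U\mathbf G\|^2-|U|\big).$$
With probability at least $1-K/n$, the following hold simultaneously.

(i) For all unions $U$ of cells of length $w$,
$$\zeta(U)\le(1+\gamma)\frac\rho4|U|+\frac{(2+3\gamma)\log t}{\rho}\,r(U)+nt^{-4-2\gamma}.$$

(ii) For all $U,U'$, with $x=(r(U)+r(U')+1)\log n$,
$$\zeta(U')-\zeta(U)\le K\sqrt{|U\triangle U'|\,x}+Kx.$$

(iii) For all $U,B$,
$$\|\Pi_{U,B}\mathbf G\|^2-\|\Pi_U\mathbf G\|^2\le K(r(U)+|B|+1)\log n.$$

For (i), use $\mathbb Ee^{\rho\zeta(U)}\le\exp((1+\gamma/2)\rho^2|U|/4)$. The failure probability is at most
$$e^{-\rho nt^{-4-2\gamma}}\sum_Ue^{-\gamma\rho^2|U|/8}\,t^{-(2+3\gamma)r(U)}.$$
The sum is at most the exponential of the same sum over single intervals, hence at most
$$\exp\Big(\frac{8n\,t^{-2-3\gamma}}{\gamma\rho^2w^2}\Big)=\exp\big(nt^{-6-3\gamma+o(1)}\big).$$
The prefactor dominates, so (i) fails with probability below $1/n$.

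For (ii), compare both sets with $U\cap U'$. Each difference is half a centered chi-square variable with at most $|U\triangle U'|$ degrees of freedom. The left side of (iii) is chi-square with at most $2|B|$ degrees of freedom. Both claims follow from the bound $\Pr\{|\chi_k^2-k|>2\sqrt{kx}+2x\}\le2e^{-x}$ [19], since at most $n^{2r}$ sets have $r$ intervals and at most $n^k$ sets have $k$ elements.

*5) Competitors.* Let $\mathbf X^\circ$ minimize $\|\tilde{\mathbf Y}-Q\mathbf x\|^2+\|\mathbf x\|^2$ over sequences of distinct constellation points. We show that it rarely differs from $\mathbf X$ in $\varepsilon n$ or more places.

Let a competitor $\mathbf X'=\mathbf X+\mathbf u$ differ from $\mathbf X$ exactly on $E$. Write $E=E_1\cup E_2$, where the points used on $E_1$ do not occur in $\mathbf X$, and $X'_k=X_{\tau(k)}$ for $k\in E_2$. The map $\tau:E_2\to E$ is injective and has no fixed point. It therefore has $\nu\le|E_2|/2$ cycles. Call $(E,E_2,\tau)$ the *pattern*.

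Mark one position in each cycle. The *free variables* are $X'_k$ for $k\in E_1$ and $X_k$ for unmarked $k\in E_2$. Condition on $\boldsymbol\xi$ and on the other symbols of $\mathbf X$. Then $\mathbf u$ is an affine function of the $|E|-\nu$ free variables. Its linear part $\mathsf L$ is an integer matrix. It is injective, because following $\tau$ from any position reaches $E_1$ or a mark. Hence $\det\mathsf L^*\mathsf L\ge1$.

Let $F''$ be the matrix of the form $\|Q\mathbf u\|^2+\|\mathbf u_{E_1}\|^2+t^{-2}\|\mathbf u_{E_2}\|^2$ on $\mathbb R^E$. It is at least $t^{-2}F'_E$ and differs from $F'_E$ by a matrix of rank $|E_2|$. Eigenvalue interlacing gives
$$\det(\mathsf L^*F''\mathsf L)\ge\frac{\det F''}{(Kb)^{\nu}}\ge\frac{\det F'_E}{(Kbt^4)^{|E_2|/2}}.$$
Now use (15), Proposition 3, and $\log\mu=Tt/2+O(1)$ with $T>\frac12$:
$$\frac{\mu^{|E_1|}(2\pi e)^{|E|/2}}{\sqrt{\det(\mathsf L^*F''\mathsf L)}}\le\exp\Big(-\delta|E|-(1-o(1))\frac{t^2\mathcal E}{4\pi^2}-\frac{t|E_2|}K+Knt^{-5}\Big).\tag{17}$$

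A competitor can be preferred to $\mathbf X$ only if the score
$$\langle\boldsymbol\xi,Q\mathbf u\rangle-\tfrac12\|Q\mathbf u\|^2+\tfrac12\|\mathbf X\|^2-\tfrac12\|\mathbf X'\|^2$$
is nonnegative. Bound this indicator by the exponential of the score, and multiply by the Gaussian densities of the free $X_k$. Every marked point reappears in $\mathbf X'_{E_2}$, so the product is at most
$$\exp\big(\langle\mathbf G,\mathbf z\rangle-\tfrac12\|\mathbf z\|^2\big),\qquad\mathbf z=(Q\mathbf u,\mathbf u_{E_1}).$$
Let $\Xi/2$ be the maximum of this exponent over $\mathbf u\in\mathbb R^E$. It depends only on the conditioned variables $\boldsymbol\xi$ and $\mathbf X_{E_1}$.

Since $|u_k|\le2t$, we may insert the factor $\exp(2|E_2|-\|\mathbf u_{E_2}\|^2/(2t^2))\ge1$. Summing over the unused points gives density at most $\mu$ for each variable on $E_1$. By Gaussian integration, the conditional expected number of preferred competitors with this pattern is at most the left side of (17) times
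$$\exp\big(\tfrac12(\Xi-|E|)+2|E_2|\big).$$

With $B=(E\triangle E')\cup E_2$, every $\mathbf z$ lies in the range of $\Pi_{E',B}$. So $\Xi\le\|\Pi_{E',B}\mathbf G\|^2$. Apply (iii), then (ii) to $E',E''$, and then (i) to $E''$. By (16) and $w\sim t^4/\log^3t$, the terms caused by the two approximations are $o(t^2)(\mathcal E+1)$. Also $(2+3\gamma)/(2+4\gamma)\le1-\gamma/3$. On the noise event, therefore,
$$\tfrac12(\Xi-|E|)\le(1+\gamma)\frac\rho4|E|+\Big(1-\frac\gamma4\Big)\frac{t^2\mathcal E}{4\pi^2}+K|E_2|\log t+2nt^{-4-2\gamma}.\tag{18}$$
Inequality (18) concerns only the conditioned variables. Hence the probability that the noise event holds and some competitor with this pattern is preferred is at most
$$\exp\Big(-\frac{\gamma\rho}4|E|-\frac{t^2\mathcal E+t|E_2|}{K}+3nt^{-4-2\gamma}\Big).$$

The factors $\exp(-(t^2\mathcal E+t|E_2|)/K)$ have bounded sum over all patterns. Indeed, $E$ is determined by $E'$ and $E\triangle E'$, and $(r(E')+|E\triangle E'|)\log n=o(t^2)\mathcal E$ by (16). There are also at most $n^{2k}$ pairs $(E_2,\tau)$ with $|E_2|=k$.

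For $|E|\ge\varepsilon n$, the term $\gamma\rho|E|/4$ is at least $nt^{-4-\gamma}/K$, which dominates the positive term. Thus $\mathbf X^\circ$ has fewer than $\varepsilon n$ errors, except with probability $K/n$.

*6) Lists.* Let $\mathcal L(\mathbf x)$ contain the sequences $\mathbf x'$ of distinct points that differ from $\mathbf x$ in at most $2\varepsilon n$ places and satisfy $\|Q(\mathbf x'-\mathbf x)\|\le2n$. Their differences $\mathbf u$ obey $\mathbf u^*F''\mathbf u\le5n^2$.

By the volume of this ellipsoid and (17), each pattern contributes at most $(5n)^{|E|}\exp(Knt^{-5})$ to the expected size of $\mathcal L(\mathbf X)$. Sum over the patterns with $|E|\le2\varepsilon n$ and apply Markov's inequality. Except with probability $1/n$, the size is at most $\exp(K\varepsilon n\log n)$. Replace larger lists by the empty list.

By step 1 and the total variation bound for (4), some regular constellation has the following properties on the true channel, with probability at least $1-K/n$:

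- $\mathbf X$ has distinct points, and its list was not emptied;
- $\mathbf X$ differs from $\mathbf X^\circ$ in fewer than $\varepsilon n$ places;
- $\|\tilde{\mathbf Y}-Q\mathbf X\|\le n$.

The pair $(\hat{\mathbf X},\tilde{\mathbf Y})$ has the same law as $(\mathbf X,\tilde{\mathbf Y})$, so the same holds for $\hat{\mathbf X}$. When both blocks have these properties, the triangle inequality gives $\hat{\mathbf X}\in\mathcal L(\mathbf X)$. ∎

## VII. Conclusions and Future Directions

For single-carrier modulation with i.i.d. symbols at or above the Nyquist rate, and channels whose logarithmic gain has bounded variation, the price of obliviousness is asymptotically $4\pi^2W/(3\log^2P)$. The one-bit loss of Gaussian signaling can thus be removed at high power, but only by exceeding the Nyquist rate.

The result is asymptotic. Its error terms decay slowly, and the relay searches over long blocks, so no gain at practical power or complexity is claimed. For a fixed $\alpha\in(1,2)$, our bounds on the constant differ by the factor $\alpha$. Closing this gap, treating equally spaced constellations, and extending the result to several pulses or antennas remain open.

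## VIII. Appendix

### A. Proof of Lemma 1

Let $\mathbf Y_g=\sqrt g\,\mathbf Y+\boldsymbol\xi'$, with new standard Gaussian noise. Let $\mathbf e_Z$, $\mathbf e_s$ and $\mathbf e_{sZ}$ be the conditional means of $\mathbf Y$ given $\mathbf Y_g$ and the indicated variables.

The I-MMSE relation [20] states that the derivative of $I(\mathbf Y;\mathbf Y_g)$ in $g$ is half the minimum mean-square error. Apply it under each conditioning and subtract. Orthogonality and data processing give
$$\int_0^\infty\mathbb E\|\mathbf e_{sZ}-\mathbf e_Z\|^2dg\le2I(\mathbf s;\mathbf Y|Z),\qquad\int_0^\infty\mathbb E\|\mathbf e_{sZ}-\mathbf e_s\|^2dg\le2I(\mathbf Y;Z|\mathbf s).$$
Here $\mathbf e_s=(\mathbf s+\sqrt g\,\mathbf Y_g)/(1+g)$. The estimate $(1+g)\mathbf e_Z-\sqrt g\,\mathbf Y_g$ of $\mathbf s$ is a randomized function of $\mathbf Y$, and its error is $(1+g)(\mathbf e_Z-\mathbf e_s)$. Therefore
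$$\frac{\mathbb E\|\mathbf s-\mathbb E[\mathbf s|\mathbf Y]\|^2}{(1+g)^2}\le2\mathbb E\|\mathbf e_{sZ}-\mathbf e_Z\|^2+2\mathbb E\|\mathbf e_{sZ}-\mathbf e_s\|^2.$$
Integrating over $g>0$ completes the proof. ∎

### B. Proof of Lemma 2

(a) Normalize so that $\int\log\varphi=0$. Then $|\log\varphi|\le V$. Put
$$h=\Big\lfloor\frac{k+1}{12(V+\log(k+1))}\Big\rfloor.$$
If $h=0$, the constant filter $e^{-V/2}$ suffices.

Otherwise we use Vaaler's theorem [21, Thm. 19]. A periodic function of bounded variation has a trigonometric approximation of degree $h$ whose error is, almost everywhere, at most $(2h+2)^{-1}$ times the convolution of its variation measure with the Fejér kernel of degree $h$. Subtracting this error bound and symmetrizing gives an even trigonometric polynomial $u$ of degree at most $h$ with
$$0\le\log\varphi-u\le V,\qquad\int u\ge-V/(h+1).$$

Let $U$ be the real polynomial with $\operatorname{Re}U=u/2$ on the unit circle. On trigonometric polynomials of degree $h$, the Fourier multiplier $|j|/h$ is the identity minus a Fejér mean. It has norm at most $2$ in the supremum norm. Exponentiating it shows that $|\operatorname{Re}U|\le e^2V\le8V$ on $|z|=e^{1/h}$.

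By Cauchy's estimate, the Taylor coefficients of $e^U$ beyond degree $k$ have absolute sum at most
$$2h\,e^{8V-(k+1)/h}\le e^{-V}/(k+1).$$
On the unit circle, $|e^U|\ge e^{-V}$. Truncate $e^U$ at degree $k$ and divide by $1+1/(k+1)$. The resulting filter satisfies $|\hat q|^2\le e^u\le\varphi$ and $\log q_0^2\ge-V/(h+1)-2/(k+1)$, as required.

(b) The ratio $\det\mathcal T_{j+1}(\psi)/\det\mathcal T_j(\psi)$ is the minimum of $\int|\hat q|^2\psi/|q_0|^2$ over filters of degree at most $j$. Insert the filter from (a) for $1/\varphi$, for which $\int|\hat q|^2\psi\le1$. Take logarithms and sum over $0\le j<k$. ∎
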